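# Strong Pulses and Slow Synchronization: Exact Exponents for Delay-Advance Oscillators on Rooted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proskurnikov and Cao proved that delay-advance pulse-coupled oscillators of equal period, started within an arc shorter than a half circle, synchronize over every rooted graph. Their proof gives no rate. We show how far this theorem can be improved when every pulse shrinks the phase distance between sender and receiver by at least a fixed factor. The answer is governed by a combinatorial invariant $\kappa$ of the graph. If $\kappa=0$, which includes all strongly connected graphs, convergence is exponential. If $\kappa\ge1$, strong pulses slow the network down. For the phase response $-\sin\theta$ with unit gain, the worst-case phase spread has exact order $t^{-1/(3^\kappa-1)}$. For the piecewise-linear response with gain $c\to1$, the worst-case time to a fixed small accuracy has exact order $(1-c)^{-\kappa}$. Suitable smooth responses are slower than any prescribed rate. We characterize the graphs with $\kappa=0$ and show that the largest $\kappa$ on $N$ nodes is $\binom{N-1}{2}$. For a bidirectional tree driven at one node by a master clock, $\kappa$ is the broadcast time of that node.

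## I. Introduction

Clocks in a wireless network can be synchronized by pulses that carry no data: each clock signals the end of its cycle, and those that hear the signal correct their phases. The study of such *pulse-coupled oscillators* (PCO) grew out of models of fireflies and pacemaker cells [2]. For a designer, the number of cycles needed matters as much as convergence itself, and an obvious way to seek speed is to make each correction stronger.

A correction is of *delay-advance* type if it moves the receiver towards the sender. Wang, Núñez and Doyle [3], [4] established synchronization from a half circle for such couplings on strongly connected graphs. Proskurnikov and Cao [1] showed that a root in the graph is enough, and they allowed nonlinear and heterogeneous responses. This covers networks led by a master clock. Their theorem requires that a pulse never close a phase difference completely. Its proof ends with a compactness argument, which gives no rate.

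The rate estimates in [5], [6] concern averaged models of weak coupling, and those in [10] concern specially designed couplings on trees. Global convergence is known on chains and directed trees [9]. The closest negative result is due to Javed, Poveda and Chen [8], who study pulses that reset the receiver completely. They prove global synchronization on rooted graphs whose cycles all lie among the roots, and they give a rooted graph on which it fails. Timme [11] described a loss of synchrony caused by directed topology in a different model. A basic difficulty, emphasized in [12], is that the firing order varies, so no single matrix describes the dynamics near synchrony. We know of no earlier determination of decay exponents for the model of [1] on general rooted graphs.

In this paper we assume that every pulse contracts phase distances by at least a fixed factor, so that two coupled oscillators always synchronize exponentially. Let $a(x)$ be the lag that remains when an oscillator lagging by $x$ receives a pulse. We attach an integer $\kappa$ to every rooted graph. Theorem 1 shows that, up to constant rescalings of $a$, the worst-case time to reduce a spread $x$ by a constant factor is $x/a^\kappa(x)$, where $a^\kappa$ is the $\kappa$-fold iterate of $a$. The table lists the worst-case consequences for initial phases in an arc of fixed length less than $\pi$ (Theorem 2).

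| Remaining lag $a(x)$ | $\kappa=0$ | $\kappa\ge1$ |
|---|---|---|
| $(1-c)x$, $c\to1$ | bounded time to a fixed accuracy | time of order $(1-c)^{-\kappa}$ |
| of order $x^q$, $q>1$ | exponential decay | decay of order $t^{-1/(q^\kappa-1)}$ |
| suitable smooth, positive function | exponential decay | slower than any prescribed rate |
| zero near $x=0$ | exponential decay | no synchronization |

The first three rows satisfy the hypotheses of [1]. We also prove that $\kappa=0$ exactly when every non-root node has an incoming arc lying on no cycle. These are therefore precisely the graphs on which the theorem of [1] holds with a rate valid for all contracting responses. They are also precisely the graphs on which it extends to complete resetting.

The proofs compare the network with sub- and supersolutions, a standard device for monotone maps [13]. Recording only the orders of small quantities is familiar from the theory of metastability [14].

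Section II fixes notation and Section III describes the model. Section IV contains the results. Section V works out an example, and Section VI concludes. The combinatorial properties of $\kappa$ are proved in the Appendix.

## II. Preliminaries and notation

Let $G=(V,E)$ be a directed graph without loops on $V=\{1,\dots,N\}$, $N\ge2$. Write $N_i=\{j:(j,i)\in E\}$ for the in-neighbors of $i$. A *root* is a node from which every node can be reached, and $R$ is the set of roots. We always assume that $G$ is *rooted*, that is, $R\ne\emptyset$. In-neighbors of roots are roots, and $G$ is strongly connected if and only if $R=V$.

For a map $F$, the $k$-fold iterate is $F^k$, and $F^0$ is the identity. Inequalities between vectors are componentwise. The *spread* of a vector is its largest entry minus its smallest.

## III. The problem setup

### A. Mathematical model of the PCO network

Each phase $\theta_i\in[0,2\pi]$ grows at unit speed. When $\theta_j=2\pi$, oscillator $j$ *fires*: its phase is reset to $0$, and every $i$ with $j\in N_i$ jumps from $\theta_i$ to $\Psi_i(\theta_i)$. The phase transition curves $\Psi_i:[0,2\pi]\to[0,2\pi]$ fix $0$ and $2\pi$.

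Oscillators that are at $2\pi$ simultaneously fire one after another at the same instant, smallest index first. Thus $k$ simultaneous pulses act as $\Psi_i^k$. The value $\theta_i(t)$ is taken before any events at time $t$.

For $x\in[0,\pi)$ put
$$a_i(x)=2\pi-\Psi_i(2\pi-x),\qquad b_i(x)=\Psi_i(x).$$
These are the lag and the lead that remain after a pulse. The hypothesis of [1] is that $a_i,b_i$ are continuous and
$$0<a_i(x)<x,\qquad 0<b_i(x)<x\qquad(0<x<\pi).\tag{1}$$
Under (1), our solutions coincide with those of [1] for the initial conditions considered below. We also allow $a_i(x)=0$, in which case the receiver fires at once. This is *absorption*, with the convention of [7], [8].

### B. Assumptions

Fix $D\in(0,\pi)$ and $\rho\in(0,1)$. The following assumptions hold throughout.

**Assumption 1.** For all $i$ and $x\in[0,D]$, we have $0\le a_i(x)\le\rho x$ and $0\le b_i(x)\le\rho x$.

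Neither continuity nor monotonicity is required. There are two standard examples with gain $c\in(0,1]$. The *piecewise-linear* response has $a_i(x)=b_i(x)=(1-c)x$. The *sinusoidal* response $\Psi_i(\theta)=\theta-c\sin\theta$ has $a_i(x)=b_i(x)=x-c\sin x$. Both satisfy Assumption 1 for every $D$ and a suitable $\rho$. The sinusoidal response satisfies (1) even at $c=1$.

**Assumption 2.** All initial phases belong to $[2\pi-D,2\pi]$.

For phases starting in any arc of length $D$, this is only a choice of the time origin. Indeed, pulses keep the phases inside that arc as it rotates, and its leading end reaches $2\pi$ within one period.

Our lower bounds apply to the following solutions.

**Definition 1.** Let $R\ne V$ and $\eta>0$. A solution is *$\eta$-lagged* if all roots start at a common phase and every other oscillator starts at a phase larger by at least $\eta$. It is *lagged* if it is $\eta$-lagged for some $\eta>0$.

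With a single root, this just says that the master clock starts behind the others. That condition is open and can be met arbitrarily close to synchrony.

## IV. Main results

We first reduce the dynamics to a map (Subsection A) and define $\kappa$ (Subsection B). We then prove two-sided estimates (Subsection C) and deduce the rates (Subsection D).

### A. Basic properties of the solutions

Put $y_i(n)=2\pi-\theta_i(2\pi n)$, and suppose that $y(n)\in[0,D]^N$, as is true for $n=0$. *Round* $n$ consists of the times $2\pi n+t$ with $0\le t<2\pi$. Define the *offset* of oscillator $i$ to be $z_i=t+2\pi-\theta_i$ until it fires in this round, and $z_i=t-\theta_i$ afterwards.

The offset starts at $y_i(n)$ and is constant between received pulses. Oscillator $i$ fires when $t$ reaches $z_i$. A pulse received at time $s$ acts by
$$z_i\mapsto s+f_i(z_i-s),\qquad f_i(x)=\begin{cases}a_i(x),&x\ge0,\\-b_i(-x),&x\le0.\end{cases}\tag{2}$$

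The new offset lies between $z_i$ and the sender's offset $s$. Hence all offsets stay in the interval spanned by $y(n)$. Each oscillator fires exactly once in the round, at a time $\tau_i\in[0,D]$, and the final offsets form $y(n+1)$.

Only differences enter (2), so we may add a common constant to all offsets and times. A round is thus a map $y\mapsto y^+$ on vectors of spread at most $D$, and it commutes with adding constants. The spread $d_n$ of $y(n)$ is nonincreasing, and *synchronization* means $d_n\to0$. The roots form an autonomous network, so the interval spanned by their offsets does not grow either.

An offset is nonincreasing until its oscillator fires and nondecreasing afterwards. Consequently,
$$\tau_i\le y_i,\qquad y_i^+\le\max_{j\in N_i\cup\{i\}}\tau_j,\qquad \min_i\tau_i=\min_i y_i.\tag{3}$$

The first lemma shows that oscillators which are behind the roots catch up quickly. It is a path argument of the kind used in consensus theory and in [3], [4].

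**Lemma 1.** Let $M=\max_i y_i$ and $\mu=\min_{i\in R}y_i$, and define $M^+,\mu^+$ likewise from $y^+$. Then
$$M^+-\mu^+\le\bigl(1-(1-\rho)^{N-1}\bigr)(M-\mu).$$

*Proof.* Consider an arc $(j,i)$. If $\tau_i>\tau_j$, then $i$ receives the pulse of $j$ before firing, so $\tau_i\le\tau_j+\rho(M-\tau_j)$. This inequality is trivial if $\tau_i\le\tau_j$. Thus $M-\tau_i\ge(1-\rho)(M-\tau_j)$ on every arc.

Follow paths from a root with initial offset $\mu$. We obtain $M-\tau_i\ge(1-\rho)^{N-1}(M-\mu)$ for all $i$. The claim follows from (3) and $\mu^+\ge\mu$. ∎

The round map need not preserve order, but it can be compared with one that does.

**Lemma 2.** Let $g:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz, with $|g(x)|\le\rho|x|$ and $g\le f_i$ on $[-D,D]$ for all $i$. Let $u\mapsto u^+$ be the round map of the *auxiliary network*, in which every $f_i$ is replaced by $g$. If $u\le y$ and both vectors have spread at most $D$, then $u^+\le y^+$. In particular, the auxiliary round map preserves order.

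*Proof.* Primes denote quantities in the auxiliary network. For a fixed oscillator $i$, let $s_l$ be the time of its $l$th received pulse and $z_l$ its offset just afterwards, with $z_0=y_i$ and $z_0'=u_i$. The function $s+g(z-s)$ is nondecreasing in both $s$ and $z$. Therefore
$$s'_1\le s_1,\ \dots,\ s'_l\le s_l\quad\Longrightarrow\quad z'_l\le z_l.\tag{4}$$

We prove $\tau_i'\le\tau_i$ by induction along the firing order of the original network. Suppose that $i$ receives $l$ pulses before firing there, so that $z_l=\tau_i$. If $l=0$, then $\tau_i'\le u_i\le y_i=\tau_i$.

If $l\ge1$, the induction hypothesis for the $l$ senders gives the premise of (4). In the auxiliary network, $i$ either fires before its $l$th pulse or fires no later than $z'_l$. Hence
$$\tau_i'\le\max(s_l',z_l')\le\max(s_l,z_l)=\tau_i.$$

All firing times are now compared. Applying (4) to all pulses gives $u^+\le y^+$. The last claim is the case $f_i=g$. ∎

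### B. The barrier number of a graph

Slow convergence comes from oscillators that are ahead of the roots. Such an oscillator is delayed only by pulses arriving after it fires. But its own pulse may make its neighbors fire almost immediately, and their pulses then delay it very little. The following definition counts how many times this effect can be compounded.

Let $m=N-|R|\ge1$. Give the non-root nodes distinct *positions* $p_i\in\{1,\dots,m\}$, and put $p_i=m+1$ for all roots. For $1\le r\le m$, *gap* $r$ separates position $r$ from position $r+1$. Give the gaps labels $\lambda_r\in\{0,\dots,K\}$, and set
$$k_i(r)=|\{j\in N_i:p_j\le r\}|,\qquad h_i=\min\{\lambda_r:\ p_i\le r<p_j\text{ for some }j\in N_i\},$$
where the minimum of the empty set is $K$.

**Definition 2.** The positions and labels form a *barrier of height $K$* if some gap has label $0$ and every node $i$ with $h_i<K$ satisfies
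$$k_i(r)\ge\max(1,\lambda_r-h_i)\quad\text{for some gap }r<p_i.\tag{5}$$
The *barrier number* $\kappa=\kappa(G)$ is the largest height of a barrier. If $R=V$, we put $\kappa=0$.

A barrier of height $0$ always exists when $m\ge1$. One should read the positions as a firing order, and a label $h$ as a time gap of size about $a^h(x)$. Later neighbors hold node $i$ back by about $a^{h_i}(x)$. Condition (5) says that $i$ receives enough early pulses to fire on schedule nevertheless.

**Example 1.** The network simulated in [1] has arcs $1\to2$, $2\leftrightarrow3$ and $2\leftrightarrow4$. The order $3,4,2$ with labels $2,2,0$ is a barrier of height $2$. Here $h_3=h_4=2$ and $h_2=0$, and node $2$ satisfies (5) with $r=2$.

For a tree with a distinguished top node, define $B(v)=0$ if $v$ has no children. Otherwise list its children $v_1,v_2,\dots$ in order of nonincreasing $B$, and put
$$B(v)=\max_k\,\bigl(k+B(v_k)\bigr).\tag{6}$$
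This is the *broadcast time* of Slater, Cockayne and Hedetniemi [15]. It is the number of steps needed to inform the subtree of $v$ when each informed node calls one neighbor per step.

**Proposition 1.** The following statements hold for rooted graphs.

1. $\kappa=0$ if and only if every non-root node has an incoming arc that lies on no directed cycle.
2. $\kappa\le\binom{N-1}{2}$, and for each $N\ge3$ some graph attains equality.
3. Let $G$ consist of a bidirectional tree and one further node, the master, whose only incident arc goes to a node $v_0$ of the tree. Then $\kappa=B(v_0)$, with $v_0$ as the top node.

The proof is in the Appendix. By statement 3, the graph of Example 1 has $\kappa=2$. A master driving one end of a bidirectional path of $N-1$ clocks gives $\kappa=N-2$.

### C. Two-sided estimates of the synchronization time

For $x\in[0,D]$ define
$$\underline a(x)=\min_i\inf_{x\le\xi\le D}a_i(\xi),\qquad \overline a(x)=\max_i\sup_{0\le\xi\le x}a_i(\xi),$$
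and extend both functions as constants beyond $D$. They are nondecreasing and at most $\rho x$. If all $a_i$ equal one nondecreasing function, both coincide with it on $[0,D]$. Put
$$L=\frac{4N}{1-\rho},\qquad n_1=\bigl\lceil2(1-\rho)^{1-N}\bigr\rceil,\qquad W(x)=\frac{\underline a(x/L)}{L},\qquad U(x)=\overline a(Lx).$$

**Theorem 1.** Let $G$ be rooted and let Assumptions 1 and 2 hold.

1. Suppose that $d_n\le\Delta\le D$ and $W^\kappa(\Delta/L)>0$. Then $d_{n+n_1+k}\le\Delta/2$ for every integer
$$k\ge\frac{L\Delta}{W^\kappa(\Delta/L)}.$$
2. Suppose that $\kappa\ge1$ and the solution is $\eta$-lagged. If $0<x\le\eta/N$ and $U(x)\le x$, then
$$d_n\ge x-nN\,U^\kappa(x)\qquad\text{for all }n\ge0.\tag{7}$$

The same number of iterations appears in both estimates. We begin with statement 2, which rests on turning a barrier into a supersolution.

Fix a barrier of height $K\ge1$ and a number $x>0$ with $U(x)\le x$. The sequence $x_h=U^h(x)$ is nonincreasing. Define
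$$\sigma_i=-\sum_{r=p_i}^m x_{\lambda_r},\qquad M_i=\max_{j\in N_i\cup\{i\}}\sigma_j,\qquad w_i=\begin{cases}\sigma_i,&h_i=K,\\ M_i,&h_i<K.\end{cases}$$
All three quantities vanish on the roots. By the definition of $h_i$,
$$0\le M_i-\sigma_i\le(N-1)x_{h_i}.\tag{8}$$

**Lemma 3.** If $y\le w$ and $y$ has spread at most $D$, then $y_i^+\le w_i+Nx_K$ for all $i$.

*Proof.* It suffices to prove $\tau_i\le\sigma_i$ for all $i$. Indeed, (3) and (8) then give $y_i^+\le M_i\le w_i+Nx_K$. We use induction on $p_i$. If $h_i=K$, then $\tau_i\le y_i\le\sigma_i$.

Suppose that $h=h_i<K$. Take $r$ from (5), and put
$$k=\max(1,\lambda_r-h),\qquad s=\sigma_i-x_{h+k}.$$
Since $h+k\ge\lambda_r$, every node $j$ with $p_j\le r$ has $\sigma_j\le\sigma_i-x_{\lambda_r}\le s$. By (5) and the induction hypothesis, $i$ receives at least $k$ pulses by time $s$.

If $\tau_i\le s$, we are done. Otherwise each of the first $k$ pulses arrives at some time $s'\le s$ and changes the offset of $i$ from some $z$ to some $z'>s$. From $s<z'\le s'+\rho(z-s')$ we get $(1-\rho)(z-s')<z-s$. Hence
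$$z'-s\le a_i(z-s')\le\overline a\Bigl(\frac{z-s}{1-\rho}\Bigr).$$
In particular, $z-s\le Nx_l$ implies $z'-s\le x_{l+1}$.

Before the first pulse, $z-s\le M_i-s\le Nx_h$ by (8). After $k$ pulses the offset is therefore at most $s+x_{h+k}=\sigma_i$. Thus $\tau_i\le\sigma_i$. ∎

*Proof of Theorem 1, statement 2.* Take $K=\kappa$, and shift the offsets so that the roots start at $0$. They remain there. Since $w_i\ge\sigma_i\ge-(N-1)x\ge-\eta$, we have $y(0)\le w$. Lemma 3 and shift invariance give $y_i(n)\le w_i+nNx_\kappa$.

The node $i$ in position $1$ cannot satisfy (5), so $h_i=K$ and $w_i=\sigma_i$. Some gap has label $0$, so $\sigma_i\le-x$. Comparing this node with a root yields (7). ∎

For statement 1 we show that a round with too little progress would produce a barrier of height $\kappa+1$. Use the auxiliary network of Lemma 2 with
$$g(x)=\begin{cases}\displaystyle\inf_{s\ge0}\bigl[\underline a(\max(x-s,0))+s\bigr],&x\ge0,\\ \rho x,&x<0.\end{cases}$$
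This function is nondecreasing. It is 1-Lipschitz, because an increase of $x$ can be matched by the same increase of $s$. Taking $s=0$ shows that $g\le\underline a$ on $[0,\infty)$. Thus Lemma 2 applies. Considering $s\le x/2$ and $s>x/2$ separately gives
$$g(x)\ge\underline a(x/2)\qquad(x\ge0).\tag{9}$$

**Lemma 4.** Put $\gamma=(1-\rho)/2$. Let $u\in[-D,0]^N$ vanish on $R$. Let $x>0$ satisfy $\min_i u_i\le-Nx$ and $W^\kappa(x)>0$. Then, in the auxiliary network,
$$u_i^+-u_i\ge\gamma W^\kappa(x)\quad\text{for some }i.$$

*Proof.* In this proof put $x_h=W^h(x)$, so that $x_0\ge\dots\ge x_\kappa>0$. By (9) and $\gamma/2\ge1/L$,
$$g(\gamma x_h)\ge\underline a(x_h/L)=Lx_{h+1}\ge Nx_{h+1}.\tag{10}$$

Give the non-root nodes their positions in the firing order of this round. Let $t_1\le\dots\le t_m\le0$ be their firing times. The roots fire at $t_{m+1}=0$.

Put $K=\kappa+1$. Label gap $r$ with the least $h\in\{0,\dots,\kappa\}$ such that $t_{r+1}-t_r\ge x_h$, or with $K$ if there is none. By (3), $t_1\le-Nx$, so some label is $0$.

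There is no barrier of height $K$. Hence some node $i$ has $h:=h_i\le\kappa$ and violates (5), which means that
$$\lambda_r>h+k_i(r)\quad\text{whenever } r<p_i\text{ and }k_i(r)\ge1.\tag{11}$$

A gap with label $h$ separates $i$ from a later in-neighbor $j$, so $\tau_j\ge\tau_i+x_h$. The pulse of $j$ finds the offset of $i$ in $[\tau_i,\tau_j]$ and raises it to at least $\tau_j-\rho(\tau_j-\tau_i)$. Subsequent pulses cannot lower it. Thus
$$u_i^+\ge\tau_i+2\gamma x_h.\tag{12}$$

We claim that $u_i<\tau_i+\gamma x_h$. Suppose not. Then $i$ receives some number $k\ge1$ of pulses before firing, at times $s_1\le\dots\le s_k$. Put $s_{k+1}=\tau_i$. Since $\tau_i<\tau_j\le0$, the senders are exactly the in-neighbors of $i$ with smaller positions.

For $1\le l\le k$, the difference $s_{l+1}-s_l$ is the total length of the gaps $r<p_i$ with $k_i(r)=l$. There are between $1$ and $N-1$ such gaps. By (11), each has label greater than $h+l$. Consequently $h+l\le\kappa$ and
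$$s_{l+1}-s_l\le(N-1)x_{h+l}.$$

Consider the waiting time $z_i-t$. Just before the first pulse it is at least $u_i-\tau_i\ge\gamma x_h$. If it is at least $\gamma x_{h+l-1}$ just before pulse $l$, then by (10) it is at least $Nx_{h+l}$ just afterwards. At time $s_{l+1}$, before any further pulse is applied, it is still at least $x_{h+l}\ge\gamma x_{h+l}$.

By induction, the waiting time is positive when $i$ fires, which is impossible. This proves the claim. With (12), we obtain $u_i^+-u_i>\gamma x_h\ge\gamma x_\kappa$. ∎

*Proof of Theorem 1, statement 1.* By Lemma 1, at round $n+n_1$ we have $M-\mu\le e^{-2}\Delta\le\Delta/4$. Shift so that $\mu=0$ at that round. All offsets then lie in $[-\Delta,\Delta/4]$ and remain there, and the offsets of the roots are nonnegative.

Start the auxiliary network from the vector $u(0)$ equal to $0$ on $R$ and to $-\Delta$ elsewhere. Its trajectory stays in $[-\Delta,0]^N$ and vanishes on $R$, so $u(1)\ge u(0)$. Lemma 2 gives
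$$u(k)\le u(k+1),\qquad u(k)\le y(n+n_1+k)\qquad(k\ge0).$$

Put $x=\Delta/L$, so that $Nx\le\Delta/4$. Suppose that $\min_i u_i(k)\le-\Delta/4$. By monotonicity, Lemma 4 applies to each of the auxiliary rounds $0,\dots,k$, and each raises $\sum_i u_i$ by at least $\gamma W^\kappa(x)$. This sum can rise by at most $N\Delta$ in total. Hence
$$k+1\le\frac{N\Delta}{\gamma W^\kappa(x)}\le\frac{L\Delta}{W^\kappa(x)}.$$
For $k$ as in the theorem this is impossible. All entries of $y(n+n_1+k)$ therefore lie in $[-\Delta/4,\Delta/4]$. ∎

### D. Exact rates

**Theorem 2.** Let $G$ be rooted and let Assumptions 1 and 2 hold.

1. *Exponential decay.* Suppose that $\kappa=0$, or that $a_i(x)\ge c_1x$ on $[0,D]$ for all $i$ and some $c_1>0$. Then $d_n\le2^{1-n/C}d_0$. The constant $C$ depends only on $N$, $\rho$ and, in the second case, $c_1$.

2. *Power laws.* Suppose that $\kappa\ge1$ and $c_1x^q\le a_i(x)\le c_2x^q$ on $[0,D]$ for all $i$, where $q>1$ and $c_1,c_2>0$. There are $C_1,C_2>0$, independent of the initial condition, such that
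$$C_1\,n^{-1/(q^\kappa-1)}\le d_n\le C_2\,n^{-1/(q^\kappa-1)}.$$
The upper bound holds for every solution and all $n\ge1$. The lower bound holds for every lagged solution and all sufficiently large $n$.

3. *Large gains.* Consider the piecewise-linear response with gain $c<1$, and fix $0<\varepsilon<D/(2N)$. Let $T(c)$ be the maximum, over initial conditions, of the first $n$ with $d_n\le\varepsilon$. Then $T(c)(1-c)^{\kappa}$ stays between two positive constants as $c\to1$.

4. *No universal rate.* Suppose that $\kappa\ge1$, and let $\varepsilon_n\to0$ be any positive sequence. There is a strictly increasing $C^\infty$ function $a$ on $[0,\infty)$, with $0<a(x)\le\rho x$ for $x>0$, that has the following property. With $a_i=b_i=a$, every lagged solution has $d_n\ge\varepsilon_n$ for all large $n$.

5. *Absorption.* If $\kappa\ge1$ and all $a_i$ vanish on some interval $[0,\delta]$ with $\delta>0$, then no lagged solution synchronizes.

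*Proof.* 1) In both cases $\Delta/W^\kappa(\Delta/L)$ is bounded on $(0,D]$ by a constant of the stated kind. In the second case this uses $W(x)\ge c_1x/L^2$ and Proposition 1(2). By Theorem 1(1), the spread halves within a fixed number of rounds.

2) Put $Q=q^\kappa$. There are $c_3,c_4>0$ with $W^\kappa(x)\ge c_3x^Q$ and $U^\kappa(x)\le c_4x^Q$ on $[0,D]$. By Theorem 1(1), passing from spread at most $2^{-j}D$ to at most $2^{-j-1}D$ takes $O(2^{j(Q-1)})$ rounds. Summing over $j$ gives the upper bound.

For the lower bound take $x=(2Nc_4n)^{-1/(Q-1)}$. For large $n$ we have $x\le\eta/N$ and $U(x)\le x$. Then (7) gives $d_n\ge x/2$.

3) For $c\ge1/2$ we may take $\rho=1/2$, so that $L$ and $n_1$ do not depend on $c$. On $[0,D]$ we have $W(x)=(1-c)x/L^2$. A fixed number of applications of Theorem 1(1) gives the upper bound.

If $\kappa=0$, the lower bound follows from $T(c)\ge1$. If $\kappa\ge1$, take a $D$-lagged solution and $x=D/N$. For $(1-c)L\le1$, inequality (7) gives
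$$d_n\ge x\bigl(1-nN((1-c)L)^\kappa\bigr).$$
This exceeds $\varepsilon$ whenever $n\le((1-c)L)^{-\kappa}/(2N)$.

4) Let $\varphi(x)=e^{-1/x}$ for $x>0$ and $\varphi(x)=0$ otherwise. Put
$$a(x)=\sum_{j\ge1}\nu_j\,\varphi(x-2^{-j}).$$
Choose $\nu_j>0$ so small that the $j$th term and its first $j$ derivatives are bounded in absolute value by $\rho2^{-j}$. Require also that $\nu_j\le2^{-j}\varepsilon_n/(nN)$ for each of the finitely many $n\ge1$ with $2L\varepsilon_n>2^{-j}$.

Then $a$ is smooth and strictly increasing, with $a(0)=0$ and $a'\le\rho$. Moreover,
$$U(2\varepsilon_n)\le a(2L\varepsilon_n)\le\frac{\varepsilon_n}{nN}.$$
For large $n$ apply (7) with $x=2\varepsilon_n$. Since $U^\kappa(x)\le U(x)\le x$, we get $d_n\ge\varepsilon_n$.

5) For small $x>0$ we have $U(x)=0$. Then (7) gives $d_n\ge x$ for all $n$. ∎

**Remark.** The networks in statement 4 satisfy (1), so they do synchronize by [1]. Their contraction factor $\rho$ can be as small as we please. Thus, on any graph with $\kappa\ge1$, neither smoothness nor strong contraction can add a rate to that theorem. A lower bound on the remaining lag, which limits the strength of the pulses, restores a rate through Theorem 1(1).

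## V. An explicit example

The sinusoidal response with unit gain has
$$a(x)=b(x)=x-\sin x\sim x^3/6.$$
A master and a single follower satisfy $d_{n+1}\le d_n^3/6$, so they synchronize faster than exponentially. On a graph with $\kappa\ge1$, Theorem 2(2) gives the exponent $1/(3^\kappa-1)$. For a master driving one end of a bidirectional path of $2$, $3$, $4$ or $5$ clocks, the exponents are $1/2$, $1/8$, $1/26$ and $1/80$.

For the graph of Example 1, the exponent $1/8$ can be checked directly. Take
$$y_1=0,\qquad y_2=-\zeta,\qquad y_3=y_4=-d,\qquad 0\le\zeta<d\le D.$$
Oscillators $3$ and $4$ fire at time $-d$. Their two pulses make oscillator $2$ fire at $-d+\delta$, where $\delta=a(a(d-\zeta))$. The master fires at $0$. By (2), the next state has the same form, with
$$d^+=d-\delta+a(\delta),\qquad \zeta^+=a(d-\delta)\le a(d^+).$$

We know that $d_n\to0$, and the last inequality gives $\zeta_n=O(d_n^3)$. Hence
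$$d_{n+1}=d_n-(1+o(1))\frac{d_n^9}{1296}.$$
It follows that $d_{n+1}^{-8}-d_n^{-8}\to1/162$, and so
$$d_n\sim(162/n)^{1/8}.$$

Asymptotically, each further decimal digit of accuracy multiplies the elapsed time by $10^8$. With the gain $c=0.4$ used in the first simulation of [1], the same network converges exponentially by Theorem 2(1).

## VI. Conclusions and future works

For contracting delay-advance pulses and initial phases in an arc shorter than a half circle, the cost of replacing strong connectivity by rootedness is measured by the barrier number. If every non-root node has an incoming arc on no cycle, convergence is exponential for all such pulses, including absorbing ones. On every other rooted graph, sufficiently strong pulses give power laws, arbitrarily slow convergence or failure to synchronize.

We have not optimized the dependence of the constants on $N$ and $\rho$. The lower bounds concern lagged solutions and cannot hold for all solutions: if a unique root starts ahead of everyone, Lemma 1 gives exponential convergence. It would be useful to find the decay exponent for every initial condition. We also do not know whether $\kappa(G)$ can be computed in polynomial time for general graphs.

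## Appendix: Proof of Proposition 1

For $R=V$ there is nothing to prove, so assume $m\ge1$.

**Statement 1.** Suppose that a barrier of height $K\ge1$ exists. Choose a gap $r$ with label $0$, and let $S=\{i:p_i\le r\}$. The subgraph induced by $S$ has a strongly connected component $C$ that receives no arc from $S\setminus C$. Let $i$ be the node of $C$ with the smallest position.

An in-neighbor preceding $i$ would belong to $S$, and hence to $C$, so there is none. Thus $i$ cannot satisfy (5), and $h_i=K>0$. It follows that $N_i\subseteq S$, and therefore $N_i\subseteq C$. Every arc entering the non-root node $i$ lies on a cycle.

Conversely, suppose that every arc entering some non-root node $i$ lies on a cycle. Its strongly connected component $C$ in $G$ contains $N_i$ and contains no root. Put the nodes of $C$ first, in breadth-first order from $i$, and then the remaining non-roots. Give gap $|C|$ the label $0$ and all other gaps the label $1$.

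Only nodes $j\in C\setminus\{i\}$ can have $h_j=0$. Each of them has an earlier in-neighbor, so it satisfies (5) with $r=p_j-1$. This is a barrier of height $1$.

**Statement 2.** Consider a barrier of height $K$ and a gap $r$ with $\lambda_r<K$. Since $G$ is rooted, some arc $(j,i)$ has $p_i\le r<p_j$. Then $h_i\le\lambda_r<K$, and (5) gives a gap $r'<p_i\le r$ with
$$\lambda_{r'}\le h_i+k_i(r')\le\lambda_r+r'.$$
Start from a gap with label $0$ and repeat this step. The indices strictly decrease, so the process ends at a gap with label $K$. Hence
$$K\le1+2+\dots+(m-1)\le\binom{N-1}{2}.$$

For equality, take the arcs $(i+1,i)$ for $1\le i<N$ and the arcs $(j,i)$ for $1\le j<i<N$. The only root is $N$. Put
$$p_i=i,\qquad \lambda_r=\sum_{l=r}^{N-2}l,\qquad K=\lambda_1=\binom{N-1}{2}.$$
Then $\lambda_{N-1}=0$, and $h_i=\lambda_i$ for $i<N$. In particular $h_1=K$. For $2\le i<N$ we have $k_i(i-1)=i-1=\lambda_{i-1}-h_i$, so (5) holds.

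**Statement 3, upper bound.** Regard the master as the parent of $v_0$, and fix a barrier of height $K$. We show by induction from the leaves that
$$K\le h_v+B(v)\quad\text{whenever $v$ precedes its parent.}\tag{13}$$

This is clear if $h_v=K$. Otherwise (5) gives a gap $r<p_v$ with $k=k_v(r)\ge1$ and $\lambda_r\le h_v+k$. The $k$ in-neighbors at positions at most $r$ are children of $v$. Each such child $v'$ precedes $v$ and has $h_{v'}\le\lambda_r$. By (6), one of them has $B(v')\le B(v)-k$. Applying (13) to this child proves (13) for $v$.

Now choose a gap $r$ with label $0$. Among the nodes with position at most $r$, let $v$ be closest to the master. Its parent has position greater than $r$, so $h_v=0$. By (13), $K\le B(v)\le B(v_0)$.

**Statement 3, lower bound.** Put $K=B(v_0)$; we may assume $K\ge1$. We mark some nodes and give each marked node $v$ two numbers $e(v)<\ell(v)$, maintaining $e(v)+B(v)\ge K$. Mark $v_0$ and put $e(v_0)=0$. Treat each marked node $v$ as follows.

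- If $e(v)=K$, put $\ell(v)=K+1$ and mark none of its children.
- If $e(v)<K$, then $v$ has children. Choose $k$ attaining the maximum in (6), and put $\ell(v)=\min(K,e(v)+k)$. Mark the children $v_1,\dots,v_k$ and set $e(v_j)=\ell(v)$. The required inequality persists because $B(v_j)\ge B(v)-k$.

List the marked nodes in order of nonincreasing $\ell$. Marked children then precede their parents, and $v_0$ comes last. Immediately after each marked node $v$, insert all unmarked nodes whose nearest marked ancestor is $v$. Together with $v$, they form its *block*.

Label the last gap $0$. Label the gap immediately before a marked node $v$, if there is one, with $\min(K,\ell(v))$. Label all other gaps $K$.

All neighbors of an unmarked node lie in its block, so such a node has $h=K$. For a marked node $v\ne v_0$, the only later neighbor outside its block is its parent. The smallest label between them is the one just before the parent, which equals $e(v)$. Thus $h_v=e(v)$, and also $h_{v_0}=0=e(v_0)$.

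If $e(v)<K$, the gap $r=p_v-1$ has $k_v(r)=k\ge1$ and $\lambda_r=\ell(v)\le h_v+k$. Hence (5) holds, and we have constructed a barrier of height $B(v_0)$. ∎
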